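# What the Log-Hilbert-Schmidt metric measures: limit theorems and a phase transition for RKHS covariance operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Log-Hilbert-Schmidt (Log-HS) metric serves as a flat substitute for the affine-invariant metric when distributions are represented by regularized covariance operators on a reproducing kernel Hilbert space (RKHS). This paper determines what it measures about two densities with a common support, as the regularization tends to zero. After normalization, the logarithm of the covariance operator becomes a *linear* function of the log-density, and we compute this function. For the Gaussian kernel on a box, the affine-invariant distance converges to the $L^2$ distance between log-densities. The Log-HS distance retains only an explicit set of Chebyshev coefficients, and in the limit it cannot tell a distribution from its reflection. For spectral kernels on a closed manifold, the two metrics agree asymptotically if and only if the kernel's spectrum decays subexponentially in the frequency. At and beyond this threshold, the Log-HS metric averages the log-density along geodesics.

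## 1 Introduction and motivation

A distribution of features can be summarized by its covariance operator $C$ on an RKHS. The regularized operators $C+\gamma I$ lie on a curved manifold whose natural distance is the affine-invariant one [10]. Minh, San Biagio and Murino [14] extended the Log-Euclidean metric [2] to this manifold. Their Log-HS metric is Hilbertian, so it can be used inside kernel machines, and it can be computed from Gram matrices. With the Gaussian kernel and $\gamma=10^{-8}$ they obtained large gains in image classification, which they attributed to the capture of nonlinear correlations.

This leaves two basic questions. Which properties of the underlying distributions does the Log-HS distance measure? And when is it a faithful substitute for the affine-invariant distance? For small $\gamma$, the operator logarithm acts on noncommuting operators whose eigenvalues range over many orders of magnitude. Neither question can then be answered by comparing eigenvalues.

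**Our contributions:** We answer both questions in the limit $\gamma\to0$, for the Gaussian kernel on a box and for spectral kernels on closed manifolds. Distances are divided by the square root of the effective dimension.

1. For the Gaussian kernel we find the exact limit, for all densities with square-integrable logarithm (Theorem 2). Only the Chebyshev coefficients of $\log(p/q)$ whose index satisfies $\pm j_1\pm\dots\pm j_d=0$ survive. The same limit holds for the empirical distance of [14], with $\gamma$ exponentially small in a power of the sample size (Theorem 4). Whitening by one reference operator restores the lost information.
2. On an interval, distinct probability measures can stay at *bounded* Log-HS distance as $\gamma\to0$, while their affine-invariant distance diverges (Theorem 3).
3. On closed manifolds we locate the threshold at which the two metrics separate, and compute the limit at the threshold (Theorem 5). For the heat kernel with bandwidth $\sigma$, they agree if and only if $\sigma^2\log(1/\gamma)\to0$.

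**Related work:** Estimation of both distances for fixed $\gamma$ is studied in [12]. Bach [3] recovers Shannon relative entropy from covariance operators as the bandwidth shrinks, and [15] relates leverage scores to densities. Santoro, Waghmare and Panaretos [16] show that, for universal kernels, distinct non-atomic measures give mutually singular Gaussian measures on the RKHS. Their unregularized affine-invariant distance is therefore infinite. In our settings we obtain the rate and constant of this divergence, and Theorem 3 shows that it can fail for the Log-HS distance. Other drawbacks of the Gaussian kernel are discussed in [9].

Our affine-invariant limits are of classical Szegő type [7, 8]. The Log-HS limits are, to our knowledge, new. Several ideas in their proofs are borrowed. The averaging weight $\pi/(2\cosh^2\pi t)$ appears in the first-order term of the perturbation series for the operator logarithm, whose higher terms are commutators and contact terms [11]. Our perturbations are not small, and we do not use that series. We use Araki's expansional [1] and a triangular factorization in the spirit of Szegő. Our language of symbols follows [6], and the link between matrix elements and the geodesic flow goes back to [18, 21].

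**Organization:** Section 2 fixes notation. Section 3 gives a general linearization theorem for the logarithm. Sections 4 and 5 apply it to boxes and to manifolds. Complete proofs follow the references, as Supplementary Material.

## 2 Background

**The two distances:** We complexify all Hilbert spaces. Let $\mathcal P$ be the set of positive invertible operators $I+A$ with $A$ Hilbert-Schmidt. For $A,B\in\gamma\mathcal P$,
$$d_{\rm logHS}(A,B)=\|\log A-\log B\|_{\rm HS},\qquad d_{\rm ai}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_{\rm HS}.$$
Both are metrics. The second is invariant under congruence, and [4, 10]
$$d_{\rm logHS}\le d_{\rm ai}.\tag{1}$$

**Covariance operators:** Let $\nu$ be a probability measure on a compact metric space, and let $K$ be a continuous positive definite kernel with feature map $\Phi$. A *density* is a nonnegative $p\in L^1(\nu)$, of any total mass. Put $C_p=\int\Phi(x)\otimes\Phi(x)\,p(x)\,d\nu(x)$ and
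$$D_{\log}(p,q)=d_{\rm logHS}(C_p+\gamma I,C_q+\gamma I),\qquad D_{\rm ai}(p,q)=d_{\rm ai}(C_p+\gamma I,C_q+\gamma I).$$
Centering is treated in Section 4.2. Unless stated otherwise, limits are taken as $\gamma\to0$.

**Reduction to $L^2(\nu)$:** Let $\mathcal K$ be the integral operator of $K$ on $L^2(\nu)$. It is injective in all our examples. The inclusion of the RKHS in $L^2(\nu)$ has polar decomposition $\mathcal K^{1/2}U$ with $UU^*=I$, and $C_p=U^*\mathcal K^{1/2}p\,\mathcal K^{1/2}U$. We may therefore identify $C_p$ with $\mathcal K^{1/2}p\,\mathcal K^{1/2}$. This makes sense as a quadratic form for $p\in L^1(\nu)$, because $\mathcal K^{1/2}$ maps into bounded functions. Define
$$H=-\log(\mathcal K+\gamma I),\qquad T=\mathcal K(\mathcal K+\gamma I)^{-1},\qquad W_p=I-T+T^{1/2}p\,T^{1/2},$$
$$\Theta(W)=\log(e^{-H/2}We^{-H/2})+H\qquad(W\in\mathcal P).$$
Then $C_p+\gamma I=e^{-H/2}W_pe^{-H/2}$, so
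$$\log(C_p+\gamma I)=\Theta(W_p)-H,\qquad D_{\rm ai}(p,q)=d_{\rm ai}(W_p,W_q).\tag{2}$$
If $\log p$ is bounded, then $\|\log W_p\|\le\|\log p\|_\infty$ for every $\gamma$.

**A multiplier:** We will repeatedly use
$$\eta(\omega)=\frac{\omega/2}{\sinh(\omega/2)}=\Big(\int_{-1/2}^{1/2}e^{s\omega}ds\Big)^{-1}=\int_{\mathbb R}\frac{\pi\,e^{\mathrm it\omega}}{2\cosh^2\pi t}\,dt.\tag{3}$$
It satisfies $0<\eta\le1$, with $\eta(\omega)=1$ only at $\omega=0$.

## 3 Asymptotic linearity of the operator logarithm

In this section operators are families indexed by $\gamma$, and the kernel may also depend on $\gamma$.

### 3.1 Symbols

Fix numbers $N=N_\gamma\to\infty$ and a measure space $\Omega$. Call a family $A$ *tame* if $\|A\|=O(1)$ and $\|A\|_{\rm HS}=O(\sqrt N)$. Put
$$|A|_*=\limsup N^{-1/2}\|A\|_{\rm HS},$$
and call $A$ *negligible* if $|A|_*=0$.

**Definition 1.** A *calculus* is a $*$-algebra $\mathcal S$ of pairs $(A,a)$, under componentwise operations, such that $A$ is tame, $a\in L^2(\Omega)\cap L^\infty(\Omega)$, and $N^{-1/2}\|A\|_{\rm HS}\to\|a\|_2$. For tame $A$ and $a\in L^2\cap L^\infty$, we say that $A$ has *symbol* $a$, written $A\sim a$, if
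$$\inf_{(A',a')\in\mathcal S}\big(|A-A'|_*+\|a-a'\|_2\big)=0.$$

Operators with symbols commute up to negligible errors. The operator $H$ is not tame, and its commutators with them need not be negligible.

### 3.2 Slow and fast components

We distinguish perturbations that connect comparable eigenvalues of $\mathcal K+\gamma I$ from those that connect widely separated ones.

**Definition 2.** A pair $(u,v)$ of real functions is *slow* if there is a self-adjoint $X\sim u$ for which the operators $X(s)=e^{sH}Xe^{-sH}$ are tame uniformly in $|s|\le\frac12$, each $X(s)$ has a symbol, and $\int_{-1/2}^{1/2}X(s)\,ds\sim v$.

A function $g$ is *fast* if there is $G\sim g$ for which $\tilde G=e^{-H/2}Ge^{H/2}$ satisfies $\|\tilde G\|=O(1)$, and both $\tilde G$ and $[H,\tilde G]$ are negligible.

The map $\Theta$ erases fast components and acts linearly on slow ones, however large they are.

**Theorem 1.** *Let $W,W',W_1,\dots,W_r$ be families in $\mathcal P$, with $\log W\sim f$, $\log W'\sim f'$ and $\log W_i\sim f_i$.*

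*(i) $N^{-1/2}d_{\rm ai}(W,W')\to\|f-f'\|_2$.*

*(ii) $|\Theta(W)-\Theta(W')|_*\le\|f-f'-g-\bar g\|_2$ for every fast $g$.*

*(iii) Let $\mathcal M$ be a bounded operator on $L^2(\Omega)$. Suppose that each $f_i$ is an $L^2$ limit of sums $v+g+\bar g$ in which $(\mathcal Mv,v)$ is slow, $g$ is fast, and $\mathcal M(g+\bar g)=0$. Then for all real $\alpha_i$,*
$$N^{-1/2}\Big\|\sum_i\alpha_i\Theta(W_i)\Big\|_{\rm HS}\to\Big\|\mathcal M\sum_i\alpha_if_i\Big\|_2 .$$

## 4 The Gaussian kernel on a box

### 4.1 Population covariance operators

Let $K(x,y)=\exp(-|x-y|^2/2\sigma^2)$ on $Q=\prod_{i=1}^d[-\rho_i,\rho_i]$, with $\sigma$ fixed. Write $x_i=\rho_i\cos\theta_i$. Let $\nu$ be the product arcsine measure, that is, the image of the uniform measure on $\mathbb T^d$. Set
$$L=\log(1/\gamma),\qquad n=L/\log L,\qquad N=n^d/d!.$$
Let $\mathcal D$ be the set of densities with $\log p\in L^2(\nu)$. It includes every measure whose Lebesgue density is bounded above and away from zero on $Q$.

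For $f\in L^2(\nu)$ and $j\in\mathbb Z^d$, let $\hat f(j)$ be the $j$-th Fourier coefficient of $f$ as a function of $\theta$. Up to normalization, it is the Chebyshev coefficient of index $(|j_1|,\dots,|j_d|)$. Call $j$ *balanced* if $\sum_ij_i=0$. On the simplex $\mathbb S=\{t:t_i>0,\ \sum_it_i<1\}$ put $\omega_j(t)=\sum_ij_i\log(t_i/\rho_i^2)$, and define
$$\|f\|_{\rm bal}^2=\sum_{j\ \rm balanced}w_j\,|\hat f(j)|^2,\qquad w_j=d!\int_{\mathbb S}\eta(\omega_j(t))^2\,dt.\tag{4}$$
Here $w_0=1$, and $0<w_j<1$ for $j\ne0$. The weights do not depend on $\sigma$. On a square, for example, $w_{(1,-1)}=\pi^2/12$.

We also consider whitening at a reference point, a standard device for covariance matrices [17]. With $R=C_1+\gamma I$, where $C_1$ is the covariance operator of $\nu$, let
$$D_{\rm wh}(p,q)=d_{\rm logHS}\big(R^{-1/2}(C_p+\gamma I)R^{-1/2},\,R^{-1/2}(C_q+\gamma I)R^{-1/2}\big).$$
Like $D_{\log}$, this distance is Hilbertian.

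**Theorem 2.** *For all $p,q\in\mathcal D$,*
$$N^{-1/2}D_{\log}(p,q)\to\|\log(p/q)\|_{\rm bal},\tag{5}$$
*whereas $N^{-1/2}D_{\rm ai}(p,q)$ and $N^{-1/2}D_{\rm wh}(p,q)$ both tend to $\|\log(p/q)\|_{L^2(\nu)}$. More generally, if $p_1,\dots,p_r\in\mathcal D$ and the real numbers $\alpha_i$ sum to zero, then*
$$N^{-1/2}\Big\|\sum_i\alpha_i\log(C_{p_i}+\gamma I)\Big\|_{\rm HS}\to\Big\|\sum_i\alpha_i\log p_i\Big\|_{\rm bal}.\tag{6}$$

**The vector space structure:** Formula (6) gives a meaning to the operation $A\odot B=\exp(\log A+\log B)$ of [14]. If $p,q,pq\in\mathcal D$, then $(C_p+\gamma I)\odot(C_q+\gamma I)\odot R^{-1}$ is within $o(\sqrt N)$ of $C_{pq}+\gamma I$. Thus $\odot$ becomes multiplication of densities, which is the addition in the Bayes Hilbert spaces of [5].

**Corollary 1.** *Let $p\ne q$ be probability densities in $\mathcal D$.*

*(i) The ratio $D_{\log}(p,q)/D_{\rm ai}(p,q)$ has a limit strictly less than $1$.*

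*(ii) If $q(x)=p(-x)$, this limit is $0$.*

*(iii) If $p/q$ is a product of functions of single coordinates, then $N^{-1/2}D_{\log}(p,q)\to|\int\log(p/q)\,d\nu|$.*

Part (iii) makes precise the intuition that this metric captures nonlinear correlations: apart from one scalar, its limit measures *only* interactions between coordinates. For $d=1$ the whole space of densities collapses to a line. Part (ii) shows that many interactions are lost as well. For features in the colour cube, the reflection in (ii) exchanges an image with its negative.

On an interval, the loss can be seen without normalization.

**Theorem 3.** *Let $d=1$, and let $p,q$ be smooth and strictly positive densities with respect to $\nu$. If*
$$\int\log(p/q)\,d\nu=\int x\log(p/q)\,d\nu=0,$$
*then $\sup_{0<\gamma\le1}D_{\log}(p,q)<\infty$.*

The probability densities proportional to $e^{\cos3\theta}$ and $e^{-\cos3\theta}$ are an example. Their affine-invariant distance diverges, by Theorem 2.

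### 4.2 Empirical covariance operators

Let $C_{\Phi(\mathbf x)}$ and $C_{\Phi(\mathbf y)}$ be the centered empirical covariance operators of $m$ independent samples from $p\,d\nu$ and from $q\,d\nu$. Their Log-HS distance is the quantity computed in [14, Theorem 6].

**Theorem 4.** *Let $d\ge3$, and suppose that the two probability measures have Lebesgue densities bounded above and away from zero on $Q$. If $m\to\infty$ and $\gamma\to0$ with $\log(1/\gamma)\le m^{1/(3d)}$, then*
$$N^{-1/2}d_{\rm logHS}(C_{\Phi(\mathbf x)}+\gamma I,\,C_{\Phi(\mathbf y)}+\gamma I)\to\|\log(p/q)\|_{\rm bal}$$
*in probability. Without centering, this holds for every $d\ge1$.*

## 5 Kernels on closed manifolds

Let $M$ be a closed connected Riemannian manifold of dimension $d$, with normalized volume $\nu$, and let $D=\sqrt{-\Delta}$. We take $\mathcal K=e^{-\psi(D)}$, of one of two types.

**(A) A fixed kernel:** $\psi$ is continuous and piecewise $C^1$. As $s\to\infty$, $\psi'(s)\to\beta\in[0,\infty]$ and $s\psi'(s)\to\kappa\in(d,\infty]$. Put $b(r)=\beta$.

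**(B) The heat kernel with variable bandwidth:** $\psi(s)=\sigma^2s^2/2$, where $\sigma=\sigma(\gamma)\le1$ and $\sigma\sqrt{2\log(1/\gamma)}\to\beta\in[0,\infty]$. Put $\kappa=\infty$ and $b(r)=\beta r$.

In type (A), Matérn kernels have $\beta=0$, the Poisson kernel $e^{-\beta D}$ has $0<\beta<\infty$, and heat kernels have $\beta=\infty$. The Gaussian kernel restricted to the unit sphere also has $\beta=\infty$. Indeed, its eigenvalues are proportional to the Bessel values $I_{l+(d-1)/2}(\sigma^{-2})$ [13], whose successive ratios tend to zero, and $\psi$ can be interpolated linearly.

Let $\Lambda$ be the large solution of $e^{-\psi(\Lambda)}=\gamma$, and let $N$ count the eigenvalues of $D$ up to $\Lambda$. Define an interval $J$ and a function $\tau$ on it by
$$J=(0,\infty),\ \ \tau(r)=\frac1{1+r^\kappa}\quad\text{if }\kappa<\infty;\qquad J=(0,1),\ \ \tau=1\quad\text{if }\kappa=\infty.$$
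Give $\Omega=J\times S^*M$ the product of $d\,r^{d-1}dr$ and the normalized Liouville measure. Put
$$f_p(r,x,\xi)=\log\big(1+\tau(r)(p(x)-1)\big).$$
Note that $f_p=\log p$ when $\kappa=\infty$, and in particular whenever $\beta>0$. Let $\Gamma_t$ be the geodesic flow, and let $\mathbb E$ be the orthogonal projection of $L^2(\Omega)$ onto the flow-invariant functions.

**Theorem 5.** *Let $p,q$ be continuous and strictly positive, and let $f=f_p-f_q$. Then $N^{-1/2}D_{\rm ai}(p,q)\to\|f\|_2$, and the following hold.*

*(i) If $\beta<\infty$, then*
$$N^{-1/2}D_{\log}(p,q)\to\Big\|\int_{\mathbb R}f\circ\Gamma_{b(r)t}\ \frac{\pi\,dt}{2\cosh^2\pi t}\Big\|_2 .$$

*(ii) If $\beta=\infty$, then $\limsup N^{-1/2}D_{\log}(p,q)\le\|\mathbb Ef\|_2$. The limit exists and equals $\|\mathbb Ef\|_2$ if $M$ is the unit sphere, a flat torus, or has ergodic geodesic flow.*

On the sphere, $\mathbb Ef$ is the average of $\log(p/q)$ over great circles, and it vanishes on odd functions. In the other two cases, which include all negatively curved manifolds, $\mathbb Ef$ is the single number $\int\log(p/q)\,d\nu$.

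**Corollary 2.** *For distinct continuous, strictly positive probability densities, $D_{\log}(p,q)/D_{\rm ai}(p,q)\to1$ if and only if $\beta=0$.*

## Conclusion and future work

In the settings above, the Log-HS distance is asymptotically a Hilbert seminorm of a log-density ratio (regularized, for kernels of polynomial decay). Below the exponential threshold it reproduces the affine-invariant distance. With a fixed Gaussian kernel on a box it discards an infinite-dimensional space of directions, which whitening recovers.

These results are asymptotic. On a box, the discarded components are damped by a factor $O(n^{-1/2}\log n)$, and $n$ grows slowly, so we make no numerical claim at $\gamma=10^{-8}$. Two problems remain open: the limit for the Gaussian kernel on a general Euclidean domain, and the exact limit in Theorem 5(ii) on a general manifold.

---

# Supplementary Material

## A Proof of Theorem 1

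We begin with three facts that hold for each fixed $\gamma$. Their constants do not depend on the spread of the spectrum of $H$.

**Lemma 1.** *Let $W,W'\in\mathcal P$, and let $X=X^*$ and $G$ be Hilbert-Schmidt.*

*(a) $\|\Theta(W)-\Theta(W')\|_{\rm HS}\le d_{\rm ai}(W,W')$ and $\|\Theta(W)\|\le\|\log W\|$.*

*(b) The operator*
$$V=I+\sum_{l\ge1}\int_{1/2>s_1>\dots>s_l>-1/2}X(s_1)\cdots X(s_l)\,ds$$
*lies in $\mathcal P$. It satisfies $\Theta(V)=X$ and $\|V^{\pm1}\|\le\exp\sup_{|s|\le1/2}\|X(s)\|$.*

*(c) With $\tilde G=e^{-H/2}Ge^{H/2}$,*
$$\|\Theta(e^GWe^{G^*})-\Theta(W)\|_{\rm HS}\le2e^{4\|\tilde G\|}\Big((1+2\|\log W\|)\|\tilde G\|_{\rm HS}+\|[H,\tilde G]\|_{\rm HS}\Big).$$

*Proof.* (a) The first bound follows from (1) and congruence invariance. For the second, let $c=\|\log W\|$ and apply the operator monotone logarithm to $e^{-H-c}\le e^{-H/2}We^{-H/2}\le e^{-H+c}$.

(b) The function $V(s)=e^{sH}e^{(s+1/2)(X-H)}e^{H/2}$ solves $V'(s)=X(s)V(s)$ with $V(-\frac12)=I$. Hence the series equals $V(\frac12)=e^{H/2}e^{X-H}e^{H/2}$, and $\Theta(V)=X$. The norm bounds follow from the differential equations for $V(s)$ and $V(s)^{-1}$.

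(c) Let $B_s=e^{s\tilde G}e^{-H/2}We^{-H/2}e^{s\tilde G^*}\in\gamma\mathcal P$ and $Y_s=\log B_s-\log B_0$. We must bound $\|Y_1\|_{\rm HS}$. We have $\dot B_s=\tilde GB_s+B_s\tilde G^*$. Take an eigenbasis of $B_s$, with eigenvalues $b_i$, and put $\omega_{ij}=\log(b_i/b_j)$. The divided-difference formula for the derivative of the logarithm gives
$$(\dot Y_s)_{ij}=\frac{\omega_{ij}}{e^{\omega_{ij}}-1}\,\tilde G_{ij}+\frac{\omega_{ij}}{1-e^{-\omega_{ij}}}\,\overline{\tilde G_{ji}}.$$
Both factors lie between $0$ and $1+|\omega_{ij}|$. Therefore
$$\|\dot Y_s\|_{\rm HS}\le2\|\tilde G\|_{\rm HS}+2\|[\log B_s,\tilde G]\|_{\rm HS}.$$
Substitute $\log B_s=-H+\Theta(W)+Y_s$. By (a), $\|[\Theta(W),\tilde G]\|_{\rm HS}\le2\|\log W\|\,\|\tilde G\|_{\rm HS}$. Also $\|[Y_s,\tilde G]\|_{\rm HS}\le2\|\tilde G\|\,\|Y_s\|_{\rm HS}$. Gronwall's inequality gives the claim. ∎

**Rules for symbols:** The pairs $A\sim a$ again form a calculus. Only products need comment: write $A_1A_2-A_1'A_2'=(A_1-A_1')A_2+A_1'(A_2-A_2')$, do the same for the symbols, and choose the approximant $A_1'$ before $A_2'$.

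We also have $F(A)\sim F(a)$ when $F(0)=0$, in two cases:

- $F$ is entire;
- $A$ is self-adjoint, and $F$ is smooth on a compact interval containing $0$, the spectra of $A$ and the values of $a$.

In both cases, write $F(z)=zF_1(z)$ and approximate $F_1$ by polynomials. Consequently, for real $f\in L^2\cap L^\infty$, the relation $\log W\sim f$ holds if and only if $\|W^{-1}\|=O(1)$ and $W-I\sim e^f-1$.

*Proof of (i).* By these rules, $\log(W^{-1/2}W'W^{-1/2})\sim f'-f$.

*Proof of (ii).* Take $G\sim g$ as in Definition 2, and let $W''=e^GW'e^{G^*}$. Then $\log W''\sim f'+g+\bar g$. By Lemma 1(c), $\Theta(W'')-\Theta(W')$ is negligible. Now apply Lemma 1(a) and part (i) to $W$ and $W''$.

*Proof of (iii).* Let $(u,v)$ be slow, with $X$ as in Definition 2. Put $Y=\int_{-1/2}^{1/2}X(s)\,ds$ and take $V$ from Lemma 1(b). Each $X(s)$ has a symbol, so permuting the factors of $X(s_1)\cdots X(s_l)$ changes this product negligibly. By uniform tameness and dominated convergence, the $l$-th term of $V$ differs negligibly from $Y^l/l!$. Both have Hilbert-Schmidt norm at most $\sqrt N\,C^l/l!$, so $V-e^Y$ is negligible. Since $V^{\pm1}$ are uniformly bounded, $\log V\sim v$.

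As $\Theta(V)=X$, part (ii) gives, for every fast $g$,
$$|\Theta(W_i)-X|_*\le\|f_i-v-g-\bar g\|_2.$$
Given $\varepsilon>0$, the hypothesis thus provides $X_i\sim\mathcal Mv_i$ with $|\Theta(W_i)-X_i|_*\le\varepsilon$ and $\|\mathcal Mf_i-\mathcal Mv_i\|_2\le\|\mathcal M\|\varepsilon$. Since $N^{-1/2}\|\sum\alpha_iX_i\|_{\rm HS}\to\|\sum\alpha_i\mathcal Mv_i\|_2$, letting $\varepsilon\to0$ completes the proof. ∎

## B Proof of Theorem 2 and Corollary 1

The Gaussian kernel equals $\zeta(x)e^{\langle x,y\rangle/\sigma^2}\zeta(y)$, where $\zeta(x)=e^{-|x|^2/2\sigma^2}$. Its operator $C_p$ is therefore the operator $C_{\zeta^2p}$ of the kernel $e^{\langle x,y\rangle/\sigma^2}$, up to a unitary independent of $p$. Multiplying all densities by $\zeta^2$ preserves $\mathcal D$ and the right sides of (5) and (6).

We may thus work with the exponential kernel, for which the whitening density becomes $\zeta^2$. Then $\mathcal K=\bigotimes_i\mathcal K_{c_i}$ with $c_i=\rho_i^2/\sigma^2$, where $\mathcal K_c$ has kernel $e^{c\cos\theta\cos\theta'}$ on $L^2([0,\pi],d\theta/\pi)$.

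### B.1 The spectrum in one variable

Let $e_0=1$ and $e_l=\sqrt2\cos l\theta$ for $l\ge1$. The next lemma rests on Whittaker's integral equation for Mathieu functions [19]. See [20] for related eigenvalue asymptotics.

**Lemma 2.** *The operator $\mathcal K_c$ has a real orthonormal eigenbasis $(\phi_l)_{l\ge0}$, with eigenvalues $\lambda_l>0$, such that*
$$\|\phi_l-e_l\|_\infty=O(1/l),\qquad\frac{\lambda_{l+1}}{\lambda_l}=\frac c{4l}\big(1+O(1/l)\big).$$

*Proof.* Let $\mathcal L=-\partial_\theta^2-c^2\cos^2\theta$, with Neumann conditions. With $z=\cos\theta$ and $z'=\cos\theta'$,
$$\mathcal Le^{czz'}=(czz'-c^2z^2-c^2z'^2+c^2z^2z'^2)\,e^{czz'}.$$
This is symmetric in $z$ and $z'$, so $\mathcal L$ commutes with $\mathcal K_c$. The eigenvalues of $\mathcal L$ are simple, so its eigenfunctions $\phi_l=\sum_j\phi_{lj}e_j$ are eigenfunctions of $\mathcal K_c$. The eigenvalues $\lambda_l$ are positive because polynomials are dense.

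By min-max, the $l$-th eigenvalue of $\mathcal L$ is within $c^2$ of $l^2$. Hence $\sum_j(j^2-l^2)^2\phi_{lj}^2\le4c^4$, and Cauchy-Schwarz gives
$$\sum_{j\ne l}(j+l)|\phi_{lj}|=O(1).\tag{7}$$
After a choice of sign, $\phi_{ll}=1+O(l^{-2})$. The first claim follows.

Differentiate $\lambda_{l+1}\phi_{l+1}=\mathcal K_c\phi_{l+1}$ in $z$ and pair with $\phi_l$:
$$\lambda_{l+1}\langle\partial_z\phi_{l+1},\phi_l\rangle=c\lambda_l\langle z\phi_{l+1},\phi_l\rangle=c\lambda_l\big(\tfrac12+O(1/l)\big).$$
From $\partial_z\cos j\theta=j\sin j\theta/\sin\theta$ we get $|\langle\partial_ze_j,e_i\rangle|\le2j$ for all $i,j$, and $\langle\partial_ze_{l+1},e_l\rangle=2(l+1)$ for $l\ge1$. By (7), $\langle\partial_z\phi_{l+1},\phi_l\rangle=2l+O(1)$. ∎

### B.2 The calculus

For $k\in\mathbb N_0^d$, let $\phi_k$ and $\lambda_k$ be the product eigenfunctions and eigenvalues, and let $|k|=\sum_ik_i$. By Lemma 2, the $\phi_k$ are uniformly bounded and
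$$-\log\lambda_k=\sum_i\log k_i!+O(|k|+1)=|k|\log|k|+O(|k|+1).$$
Recall that $n\log n=(1+o(1))L$. For each $\varepsilon>0$ it follows that
$$\max_{|k|\le(1-\varepsilon)n}\gamma/\lambda_k\to0,\qquad\sum_{|k|\ge(1+\varepsilon)n}\lambda_k/\gamma\to0.\tag{8}$$
In particular, $\operatorname{tr}T=(1+o(1))N$.

Let $\Omega=\mathbb S\times\mathbb T^d$, with the uniform probability measure. For a finite sum $a=\sum_ja_j(t)e^{\mathrm ij\cdot\theta}$ with $a_j\in C_c(\mathbb S)$, and for small $\gamma$, define
$$\operatorname{Op}(a)\phi_k=\sum_ja_j(k/n)\,\phi_{k+j}.$$
This matrix has a fixed number of nonzero diagonals, each with $O(N)$ bounded entries, so it is tame. By uniform continuity, $\operatorname{Op}$ respects products and adjoints up to negligible errors. By Riemann sums, $N^{-1}\|\operatorname{Op}(a)\|_{\rm HS}^2\to\|a\|_2^2$. Thus the pairs $(\operatorname{Op}(a)+E,a)$, with $E$ tame and negligible, form a calculus.

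By (8), $T^{1/2}\sim1$. Let $h$ be a polynomial on $Q$ and $\chi\in C_c(\mathbb S)$. Lemma 2 shows that $\|h\phi_k-\sum_j\hat h(j)\phi_{k+j}\|\to0$ as $\min_ik_i\to\infty$. Hence $h\operatorname{Op}(\chi)-\operatorname{Op}(h\chi)$ is negligible, and so $hT^{1/2}\sim h$. Uniform boundedness of the $\phi_k$ gives
$$\|hT^{1/2}\|_{\rm HS}\le C\sqrt N\,\|h\|_{L^2(\nu)}\qquad\text{for all }h\in L^2(\nu).\tag{9}$$
Therefore $hT^{1/2}\sim h$ for every bounded $h$. In particular, $\log W_p\sim\log p$ whenever $\log p$ is bounded.

### B.3 Bounded log-densities

Let $H_k$ be the eigenvalue of $H$ on $\phi_k$. Fix $j$, and let $t=k/n$ range over a compact subset of $\mathbb S$. Lemma 2 and (8) give, uniformly,
$$H_{k+j}-H_k=\Big(\sum_ij_i\Big)\log(4n\sigma^2)+\omega_j(t)+o(1).\tag{10}$$
Let $\mathcal M$ multiply $a_j(t)$ by $\eta(\omega_j(t))$ if $j$ is balanced, and by $0$ otherwise. Split a real finite sum $a$ as $v+g+\bar g$, where $v$ collects the balanced terms and $g$ the terms with $\sum_ij_i>0$.

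Take $G=\operatorname{Op}(g)$. By (10), the entries of $\tilde G$ are $O(n^{-1/2})$ and those of $[H,\tilde G]$ are $O(n^{-1/2}\log n)$. So $g$ is fast.

Take $X$ to be the self-adjoint part of $\operatorname{Op}(\mathcal Mv)$. By (10), the operators $X(s)$ are uniformly tame. They differ negligibly, uniformly in $s$, from
$$\operatorname{Op}\Big(\sum_je^{s\omega_j}\eta(\omega_j)\,v_j\,e^{\mathrm ij\cdot\theta}\Big).$$
By (3), their integral has symbol $v$. So $(\mathcal Mv,v)$ is slow.

These sums $a$ are dense in real $L^2(\Omega)$, so Theorem 1(iii) applies to every real symbol. If $f$ does not depend on $t$, then $\|\mathcal Mf\|_2=\|f\|_{\rm bal}$. Together with (2), this proves (5) and (6) for bounded log-densities.

The limit of $D_{\rm ai}$ is Theorem 1(i). For $D_{\rm wh}$, put $W_0=W_{\zeta^2}$. The operator $R^{-1/2}e^{-H/2}W_0^{1/2}$ is unitary and independent of $p$. It conjugates $W_0^{-1/2}W_pW_0^{-1/2}$ to the whitened covariance operator. The logarithm of $W_0^{-1/2}W_pW_0^{-1/2}$ has symbol $\log p-\log\zeta^2$, which gives the stated limit.

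### B.4 Unbounded log-densities

Let $p\in\mathcal D$, and let $q$ be its truncation to $[e^{-B},e^B]$. Define $\Psi(z)=\log^2z$ for $0<z\le1$ and $\Psi(z)=z-1$ for $z\ge1$. This function is convex, vanishes at $1$, and dominates $\log^2z$.

Let $e$ be a unit eigenvector of $W_q^{-1/2}W_pW_q^{-1/2}$, with eigenvalue $z$, and put $y=W_q^{-1/2}e$. Then
$$1=\langle y,(I-T)y\rangle+\int|T^{1/2}y|^2q\,d\nu,\qquad z=\langle y,(I-T)y\rangle+\int\frac pq\,|T^{1/2}y|^2q\,d\nu.$$
Jensen's inequality gives $\log^2z\le\int\Psi(p/q)\,|T^{1/2}y|^2q\,d\nu$. Put $h=\Psi(p/q)^{1/2}\in L^2(\nu)$ and sum over an eigenbasis:
$$D_{\rm ai}(p,q)\le\|h\,q^{1/2}T^{1/2}W_q^{-1/2}\|_{\rm HS}.$$
If $h$ is replaced by a bounded function $h'$, the operator on the right has symbol $h'$. For fixed $B$, (9) lets us pass to the limit $h'\to h$ in $L^2(\nu)$. Hence
$$\limsup N^{-1}D_{\rm ai}(p,q)^2\le\int\Psi(p/q)\,d\nu.$$
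The integrand is at most $p+\log^2p$, and it tends to zero almost everywhere as $B\to\infty$. So the right side tends to zero.

Both $D_{\log}$ and $D_{\rm wh}$ are at most $D_{\rm ai}$, and $\log q\to\log p$ in $L^2(\nu)$. The triangle inequality now extends every assertion of Theorem 2 to $\mathcal D$. ∎

*Proof of Corollary 1.* For (i), $\log(p/q)$ is not constant and $w_j<1$ for $j\ne0$. For (ii), $\log(p/q)$ is odd, so its coefficients vanish when $\sum_ij_i$ is even. For (iii), its coefficients vanish when $j$ has at least two nonzero entries, as every balanced $j\ne0$ does. ∎

## C Proof of Theorem 3

We keep the reduction to the exponential kernel. By continuity in $\gamma$, it suffices to treat small $\gamma$. Write $A\doteq A'$ if $\|A-A'\|_{\rm HS}=O(1)$.

By Lemma 2, the indices with $\lambda_l\ge\gamma$ form an interval $\{0,\dots,n_0\}$. Let $P$ be the projection onto the corresponding eigenfunctions. The eigenvalues eventually decrease at least geometrically, so
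$$\|T^{1/2}-P\|_{\rm HS}^2\le\sum_{l\le n_0}(\gamma/\lambda_l)^2+\sum_{l>n_0}\lambda_l/\gamma=O(1).$$

For a smooth function $h$ on the circle, let $\mathsf T(h)$ have the Toeplitz matrix $(\hat h(k-l))_{0\le k,l\le n_0}$ in the basis $(\phi_l)$, extended by zero. It has norm at most $\|h\|_\infty$. Viewing these matrices as compressions of convolutions on $\ell^2(\mathbb Z)$, we get
$$\|\mathsf T(h_1h_2)-\mathsf T(h_1)\mathsf T(h_2)\|_{\rm HS}^2\le\|h_1\|_\infty^2\sum_j|j|\,|\hat h_2(j)|^2.\tag{11}$$
For even $h$, multiplication by $h$ has entries $\hat h(k-l)+\hat h(k+l)$ in the basis $(e_l)$, apart from row and column zero. Moreover $\sum_l\|\phi_l-e_l\|^2<\infty$. Hence $PhP\doteq\mathsf T(h)$. It follows that $W_p\doteq I+\mathsf T(p-1)$, and likewise for $q$.

Let $f=\log(p/q)$. The hypothesis says that $f=g+\bar g$ with $g=\sum_{j\ge2}\hat f(j)e^{\mathrm ij\theta}$. Put $G=\mathsf T(g)$. Lower triangular Toeplitz matrices multiply exactly, so $e^G=I+\mathsf T(e^g-1)$. By (11), $e^GW_qe^{G^*}\doteq W_p$. These two operators and their inverses are uniformly bounded, so their affine-invariant distance is $O(1)$. By Lemma 1(a),
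$$\Theta(W_p)\doteq\Theta(e^GW_qe^{G^*}).$$

The nonzero entries of $\tilde G$ are $\hat f(j)e^{-\omega/2}$, in positions $(l+j,l)$ with $j\ge2$ and $l+j\le n_0$, where
$$e^{-\omega}=\frac{\lambda_{l+j}+\gamma}{\lambda_l+\gamma}\le\frac{2\lambda_{l+j}}{\lambda_l}\le\frac C{(l+1)^2}.$$
The entries of $[H,\tilde G]$ carry an extra factor $\omega$. Since $\omega$ is bounded below,
$$(1+|\omega|)e^{-\omega/2}\le C'e^{-\omega/3}\le C''(l+1)^{-2/3},$$
and this is square-summable in $l$. Thus $\tilde G\doteq0$ and $[H,\tilde G]\doteq0$. Lemma 1(c) gives $\Theta(e^GW_qe^{G^*})\doteq\Theta(W_q)$, and hence $D_{\log}(p,q)=O(1)$. ∎

## D Proof of Theorem 4

Let $\xi(x)=(C_p+\gamma I)^{-1/2}\Phi(x)$ in the Gaussian RKHS. The density $p$ with respect to $\nu$ is bounded, so
$$\int\|\xi\|^2p\,d\nu=\operatorname{tr}C_p(C_p+\gamma I)^{-1}=O(\operatorname{tr}T)=O(N).$$

Next we show that $\sup_Q\|\xi\|^2=O(N^2)$. The number $\|\xi(x)\|^2$ is the supremum of $|h(x)|^2$ over RKHS functions with $\int|h|^2p\,d\nu+\gamma\|h\|^2\le1$. Write $h=\zeta F$, and let $F_0$ be the part of the Taylor series of $F$ of degree at most $2n$. The homogeneous parts of $F$ are orthogonal, with reproducing kernels $\langle x,y\rangle^l/(\sigma^{2l}l!)$. With $c=\sum_ic_i$, we get on $Q$, for small $\gamma$,
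$$|F-F_0|^2\le\gamma^{-1}\sum_{l>2n}c^l/l!=\gamma^{1-o(1)}\le1.$$
The lower bound on the Lebesgue density then gives $\int_Q|F_0|^2dx=O(1)$. By expansion in Legendre polynomials, $\sup_Q|F_0|^2$ is at most $(2n+1)^{2d}$ times the mean of $|F_0|^2$. This proves the claim.

Let $\hat C$ be the uncentered empirical operator. Then
$$(C_p+\gamma I)^{-1/2}(\hat C+\gamma I)(C_p+\gamma I)^{-1/2}-I$$
is an average of $m$ independent centered copies of $\xi\otimes\xi$. Its expected squared Hilbert-Schmidt norm is at most $m^{-1}\int\|\xi\|^4p\,d\nu=O(N^3/m)$. This tends to zero because $N=o(L^d)$. Hence $d_{\rm ai}(\hat C+\gamma I,C_p+\gamma I)\to0$ in probability. The same holds for $q$, so (1) and Theorem 2 give the uncentered statement.

Finally, $\hat C-C_{\Phi(\mathbf x)}$ has rank one and $0\le C_{\Phi(\mathbf x)}\le\hat C\le I$. Therefore
$$d_{\rm ai}(\hat C+\gamma I,\,C_{\Phi(\mathbf x)}+\gamma I)\le\log(1+1/\gamma),$$
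which is $o(\sqrt N)$ when $d\ge3$. ∎

## E Proof of Theorem 5 and Corollary 2

Let $\mu_i$ be the eigenvalues of $D$, and take matrix entries in an eigenbasis. Let $A$ be a classical pseudodifferential operator of order zero, with principal symbol $a\in C^\infty(S^*M)$. Every smooth $a$ occurs. We use three standard facts [22].

- **Weyl law:** $\#\{i:\mu_i\le\lambda\}$ is asymptotic to a positive constant times $\lambda^d$.
- **Local Weyl law:** the average of $A_{ii}$ over $\mu_i\le\lambda$ tends to $\int a$ as $\lambda\to\infty$.
- **Egorov's theorem:** $e^{\mathrm itD}Ae^{-\mathrm itD}$ is again such an operator, with principal symbol $a\circ\Gamma_t$. It is norm continuous in $t$, because $[D,A]$ is bounded.

Write $a\circ\Gamma_t=e^{\mathrm itZ}a$, with $Z$ self-adjoint on $L^2(S^*M)$.

### E.1 The calculus

For $\chi\in C_c^\infty(J)$, the commutator $[\chi(D/\Lambda),A]$ has rank $O(N)$. By Fourier inversion its norm is $O(1/\Lambda)$, so it is negligible. The two Weyl laws give $N^{-1}\operatorname{tr}(\chi(D/\Lambda)A)\to\int_\Omega\chi(r)a$. Finite sums of pairs $(\chi(D/\Lambda)A,\chi(r)a)$, with tame negligible errors allowed, therefore form a calculus.

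We have $T=\tau_\gamma(D/\Lambda)$, where $\tau_\gamma(r)=(1+e^{\psi(\Lambda r)-\psi(\Lambda)})^{-1}$. Extend $\tau$ by zero outside $J$. Then $\tau_\gamma\to\tau$ locally uniformly on $(0,\infty)\setminus\{1\}$. For small $\gamma$, also $\tau_\gamma(r)\le\min(1,r^{-\kappa'})$ with a fixed $\kappa'>d$. The Weyl law yields $T^{1/2}\sim\tau^{1/2}$.

Approximating $p$ uniformly by smooth functions gives $W_p-I\sim\tau(p-1)$. Hence $\log W_p\sim f_p$, and Theorem 1(i) gives the limit of $D_{\rm ai}$.

For $F\in C_c^\infty(J\times\mathbb R)$, let $A_F$ have the entries $F(\mu_i/\Lambda,\mu_i-\mu_j)A_{ij}$. Writing $F(r,\omega)=\int\check F(r,t)e^{\mathrm it\omega}dt$, we have
$$A_F=\int\check F(D/\Lambda,t)\,e^{\mathrm itD}Ae^{-\mathrm itD}\,dt.$$
The Riemann sums converge in operator norm, uniformly in $\gamma$, and their ranges lie in one subspace of dimension $O(N)$. By Egorov's theorem,
$$A_F\sim F(r,Z)a.\tag{12}$$
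These symbols span a dense subspace $\mathcal V$ of $L^2(\Omega)$ that is closed under conjugation.

Finally, $H=h_\gamma(D)$ with $h_\gamma'(s)=\psi'(s)\tau_\gamma(s/\Lambda)$. For both types of kernel,
$$h_\gamma'(\Lambda r)\to b(r)\quad\text{locally uniformly on }J.\tag{13}$$
Indeed, $\tau=1$ on $J$ if $\kappa=\infty$, and $\beta=0$ if $\kappa<\infty$.

### E.2 The case $\beta<\infty$

On the nonzero entries of $A_F$, (13) gives, uniformly,
$$h_\gamma(\mu_i)-h_\gamma(\mu_j)=b(\mu_i/\Lambda)(\mu_i-\mu_j)+o(1).$$
So $e^{sH}A_Fe^{-sH}$ differs negligibly from $A_{F_s}$, where $F_s=e^{sb(r)\omega}F$, uniformly for $|s|\le\frac12$.

These conjugates are also uniformly bounded in operator norm. To see this, cut the spectrum of $D$ into intervals of length one. The resulting block matrix of $A_F$ has a bounded number of nonzero block diagonals. On the two intervals belonging to a nonzero block, $h_\gamma$ varies by $O(1)$. Conjugation therefore multiplies each block norm by $O(1)$.

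Let $\mathcal M=\eta(b(r)Z)$. By (3), this is the averaging operator in part (i), and it preserves real functions. Given a real $v=\sum_lF_l(r,Z)a_l\in\mathcal V$, let $X$ be the self-adjoint part of $\sum_l(A_l)_{\eta(b(r)\omega)F_l}$. The estimates above, with (12) and (3), show that $(\mathcal Mv,v)$ is slow. Theorem 1(iii), with $g=0$, proves (i).

### E.3 The case $\beta=\infty$

Let $G$ be a finite sum of operators $A_F$, with each $F$ supported in $\{\omega\ge\varepsilon\}$ for some $\varepsilon>0$. By (13), $h_\gamma(\mu_i)-h_\gamma(\mu_j)\to+\infty$ uniformly on the nonzero entries of $G$. Hence $\tilde G$ and $[H,\tilde G]$ are negligible.

To bound $\|\tilde G\|$, cut the spectrum into half-open intervals of length $\varepsilon$. There are boundedly many nonzero block diagonals. In each nonzero block, the row interval lies above the column interval. Since $h_\gamma$ is increasing there, passing from $G$ to $\tilde G$ increases no block norm. Thus the symbol $g$ of $G$ is fast.

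Such $g$ are dense in the spectral subspace $\{Z>0\}$ of $L^2(\Omega)$. So the functions $g+\bar g$ are dense among the real functions in $\ker\mathbb E$. Theorem 1(ii) now gives the upper bound in (ii).

For equality we apply Theorem 1(iii) with $\mathcal M=\mathbb E$. If a self-adjoint $X\sim v$ commutes with $D$, then $(v,v)$ is slow. It therefore suffices to approximate $\mathbb Ef_p$ and $\mathbb Ef_q$ by flow-invariant symbols of this kind.

- If the flow is ergodic, these two functions are constant. The same holds on a flat torus, because $f_p$ and $f_q$ depend only on position and almost every geodesic is equidistributed. Take $X=\chi(D/\Lambda)$.
- On the unit sphere, $Z$ has integer spectrum, and the distinct eigenvalues $\sqrt{l(l+d-1)}$ of $D$ are at least $1$ apart. Take $F=\chi(r)\chi_0(\omega)$, with $\chi_0$ supported in $(-1,1)$ and $\chi_0(0)=1$. Then $A_F$ commutes with $D$ and has symbol $\chi(r)\mathbb Ea$. Its self-adjoint part gives the required approximation. ∎

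*Proof of Corollary 2.* If $\beta=0$, both limits in Theorem 5 equal $\|f\|_2>0$. If $\beta>0$, then $f=\log(p/q)$ is a nonconstant continuous function on $M$. Since $M$ is connected, $f$ is not invariant under the geodesic flow. Hence $\|\mathbb Ef\|_2<\|f\|_2$. For finite $\beta$, also $\|\eta(b(r)Z)f\|_2<\|f\|_2$, because $\eta<1$ away from zero. In either case the ratio has upper limit less than $1$. ∎
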